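# Converting Consistent Gradient Estimators into Unbiased Search Directions without Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Robbins-Monro algorithm does not need an unbiased estimator of a derivative. An unbiased estimator of a positive multiple will do, and Fu (1990) obtained one from regenerative cycles. We show that regeneration is unnecessary. One fixed procedure, using independent replications, converts every consistent estimator into an unbiased estimator of a positive multiple of its limit. Its expected cost is bounded, and so is its variance if the error is $O((\log n)^{-4})$ in probability. We then determine how large the multiplier can be when variance and expected cost are uniformly bounded. For outputs with a fourth moment bound and a known polynomial or faster bound on the initial transient, we give necessary and sufficient series and integral tests. For observed Markov chains on a cube, with uniform initial state, densities bounded above and below, bounded fourth moments and a known modulus of continuity, the multiplier can be kept away from zero if and only if the modulus is Hölder. Convergence theorems follow, including one for the G/G/1 queue under mixing and moment conditions.

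**Key Words.** Stochastic approximation, unbiased estimation, perturbation analysis, initial transient, single-server queues.

## 1. Introduction

Consider the problem

$$\min_{\theta\in\Theta}J(\theta),$$

where $J$ is a steady-state performance measure. Infinitesimal perturbation analysis (IPA) often supplies an estimator that converges to $\gamma=J'(\theta)$ as the run length grows, but is biased at every finite length. The classical theory of the recursion

$$\theta_{n+1}=\theta_n-a_nW_n$$

asks instead that $W_n$ have bounded variance and a conditional mean of exactly the right sign.

Fu (Ref. 1) reconciled the two for regenerative systems. There $\gamma$ is a ratio of expectations over cycles, and clearing the denominator gives an estimator with

$$EW=m\gamma,\qquad m>0.$$

We call this a *conversion*, and $m$ its *multiplier*. For the GI/G/1 queue, $m$ is the mean number of customers in a busy period, so $m\ge1$. Related uses of regeneration appear in Refs. 2 and 3. Fu's conclusions name the loss of unbiasedness as the obstacle to dropping regenerative structure. Later work analyzed the biased recursion directly (Refs. 4-6). This left open which systems admit a conversion, and with what multiplier. We answer the question at three levels of structure.

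(a) *Consistency alone.* A conversion always exists, and one procedure serves for all consistent estimators. A logarithmic error bound, with an unknown constant, makes its variance bounded (Theorem 2.1). No procedure achieves $m=1$ in this generality (Proposition 2.1).

(b) *A known transient bound and a fourth moment bound.* Theorem 3.1 characterizes the nondecreasing functions $\lambda$ for which $m\ge\lambda(|\gamma|)$ is possible with bounded variance and expected cost. For example, each of the following is attainable precisely when $p>1$. Here $\log^*y$ is the number of logarithms needed to bring $y$ down to at most 1.

| Transient bound | $\lambda(x)$ for small $x$ |
|---|---|
| $n^{-\beta}$, $0<\beta\le1/2$ | $x^{1/(2\beta)-1}(\log(1/x))^{-p/2}$ |
| $n^{-\beta}$, $\beta>1/2$ | $(\log\log(1/x))^{-p}$ |
| geometric | $(\log^*(1/x))^{-p}$ |

(c) *An observed Markov state.* For the chains of Section 4, a multiplier bounded away from zero, as in Fu's theorem, is possible if and only if the modulus of continuity is Hölder. In that case $m=1$ is possible, with no coupling and no regeneration times (Theorem 4.1).

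The closest earlier work concerns $m=1$. Randomized telescoping (Refs. 7, 8) gives finite variance and expected cost when successive approximations of cost $n$ can be made to differ by somewhat less than $n^{-1/2}$. For steady-state means and derivatives this has been arranged through a coupling or a known minorization (Refs. 9-12). Our procedures use neither. Ref. 13 proves impossibility results for detecting stationarity, which is a stronger demand than ours. Borrowed techniques are credited where they are used.

The results concern the existence and the limits of conversions. We do not claim faster optimization than that of algorithms which lengthen their runs or carry the state between iterations.

## 2. Conversion for General Systems

A *simulation* is the law of a random sequence, together with a real target $\gamma$. A *procedure* may start independent replications of the sequence and read the terms of each in order. It may randomize, and may decide adaptively which replication to continue. It stops after reading $N<\infty$ terms in total and returns a real number $W$.

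A procedure is a *conversion* for a class of simulations if, for every member, $E|W|<\infty$ and $EW=m\gamma$ for some $m>0$. The multiplier may depend on the member. The conversion is *bounded* if $EW^2$ and $EN$ are bounded over the class. Gradients are converted one coordinate at a time. Throughout, $C$ denotes constants that are uniform over the class under discussion.

Suppose that the sequence is an estimator $Z_n$ with $Z_n\to\gamma$ in probability. Randomized telescoping needs increments with finite total variation, and those of $Z_n$ need not have this property. We therefore hold a provisional value for $\gamma$, revise it only when forced to, and halve its weight at every revision. Counting revisions is a familiar device in identification in the limit (Ref. 14).

For $k\ge1$, let $Y_k$ be the median of $2^k+1$ independent copies of $Z_{2^k}$, and let $t_k=1/2-1/(2k)$. Put $A_1=Y_1$ and $j_1=1$. For $k\ge2$, put

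$$(A_k,j_k)=\begin{cases}(A_{k-1},\,j_{k-1})&\text{if }|Y_k-A_{k-1}|\le t_k|A_{k-1}|,\\ (Y_k,\,j_{k-1}+1)&\text{otherwise (a revision).}\end{cases}$$

Let $\phi(y)=\operatorname{sgn}(y)e^{-1/|y|}$, with $\phi(0)=0$. Set $M_0=0$ and $M_k=2^{-j_k}\phi(A_k)$. Draw an independent $I\ge1$ with $P(I=k)=p_k=7\cdot8^{-k}$, compute $Y_1,\dots,Y_I$, and return

$$W=(M_I-M_{I-1})/p_I.\tag{1}$$

**Theorem 2.1.**

(i) Procedure (1) is a conversion for the class of all simulations with $Z_n\to\gamma$ in probability. It satisfies $E|W|\le2$ and $EN\le19$.

(ii) For each $K>0$, it is bounded on the subclass where

$$P\{|Z_n-\gamma|>K(\log_2n)^{-4}\}\le1/4,\qquad n\ge2.\tag{2}$$

On this subclass, $|EW|\ge c(K,x)>0$ whenever $|\gamma|\ge x>0$.

**Proof.** (i) Computing $Y_k$ costs at most $2\cdot4^k$, so $EN\le\sum_kp_k(8/3)4^k<19$. By Hoeffding's inequality,

$$P\{|Z_{2^k}-\gamma|>\epsilon\}\le1/4\ \Longrightarrow\ P\{|Y_k-\gamma|>\epsilon\}\le\exp(-2^{k-3}).\tag{3}$$

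Hence $Y_k\to\gamma$ w.p.1. Since $|\phi|\le1$, we have $\sum_k|M_k-M_{k-1}|\le2$ on every path. Thus $M_k$ has a limit $M_\infty$, $E|W|\le2$, and $EW=EM_\infty$. It remains to show that $M_\infty$ has the sign of $\gamma$ w.p.1.

By construction, $|Y_k-A_k|\le t_k|A_k|$ for all $k$. If there are finitely many revisions, the final value $A$ therefore satisfies

$$|\gamma-A|\le|A|/2.\tag{4}$$

Let $\gamma=0$. Either there are infinitely many revisions, or (4) forces $A=0$. In both cases $M_\infty=0$.

Let $\gamma\ne0$. Eventually $|Y_k-\gamma|\le|\gamma|/10$ and $t_k\ge1/4$, and a value adopted after that time is never revised. So (4) holds, $A$ has the sign of $\gamma$, and $|A|\ge2|\gamma|/3$.

(ii) Put $d_k=|Y_k-Y_{k-1}|$. A revision at $k$ implies $d_k>(t_k-t_{k-1})|A_{k-1}|$, and hence

$$|A_{k-1}|\le2k^2d_k,\qquad|A_k|=|Y_k|\le d_k+\tfrac32|A_{k-1}|\le4k^2d_k.$$

Let $F_k=\{|Y_k-\gamma|\le Kk^{-4}\}$. On $F_{k-1}\cap F_k$ we have $d_k\le17Kk^{-4}$. At a revision on this event, both $|A_{k-1}|$ and $|A_k|$ are thus at most $68K/k^2$. Using (3) and $|M_k-M_{k-1}|\le1$, we obtain

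$$EW^2=\sum_k\frac{E(M_k-M_{k-1})^2}{p_k}\le1+\sum_{k\ge2}8^k\left[e^{-k^2/(34K)}+2\exp(-2^{k-4})\right]<\infty.$$

A revision on $F_{k-1}\cap F_k$ also implies $|\gamma|\le69K/k^2$. Choose $k_0$ with $69K/k_0^2<x$ and $\sum_{k\ge k_0}\exp(-2^{k-3})\le1/2$. If $|\gamma|\ge x$, then with probability at least $1/2$ no revision occurs after $k_0$. Since $M_\infty$ has constant sign, $|EW|\ge2^{-k_0-1}e^{-3/(2x)}$. □

Conversely, averages of independent copies of any conversion converge to $m\gamma$. Taking $Z_n$ in Theorem 2.1 to be the output of the $n$th of a sequence of procedures, we get a general counterpart of Lemma 2.1 of Ref. 1.

**Corollary 2.1.** A class admits a conversion if and only if some sequence of procedures estimates a positive multiple of $\gamma$ consistently over the class.

At this level of generality the multiplier cannot be controlled, even if infinite variance and infinite expected cost are allowed.

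**Proposition 2.1.** For no function $\lambda:(0,1]\to(0,\infty)$ does a conversion for all consistent estimators satisfy $EW\ge\gamma\lambda(\gamma)$ whenever $0<\gamma\le1$.

**Proof.** Choose $y_i\in(0,1]$ with $y_i\to0$ and $\sum y_i\lambda(y_i)=\infty$, repeating values as needed. For a deterministic convergent sequence, $u_n=E[W;N\le n]$ depends only on the first $n$ terms and tends to $EW$.

Build a sequence in phases. For $i=1,2,\dots$, append the value $y_i$ until $u_n>\frac23y_i\lambda(y_i)$, and then append zeros until $u_n<\frac13y_i\lambda(y_i)$. Each phase ends, because eventually constant sequences belong to the class. The resulting sequence tends to zero, but $E|W|\ge\sum|u_n-u_{n-1}|=\infty$. □

## 3. Conversion for Systems with a Transient Bound

The mean of (1) is extremely small near $\gamma=0$. We now ask how large it can be made. From here on, $\lambda:(0,1]\to(0,\infty)$ is nondecreasing. Call $\lambda$ *attainable* on a class if some bounded conversion satisfies

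$$|EW|\ge|\gamma|\,\lambda(|\gamma|)$$

for every member with $\gamma\neq0$. Multiplying $\lambda$ by a positive constant does not affect attainability.

Let $r$ be positive and decrease to zero, and let $K\ge7$. The class $\mathcal S(r,K)$ consists of the real sequences $G_1,G_2,\dots$ with $|\gamma|\le1$ such that, for all $n\geq1$,

$$|EG_n-\gamma|\le r(n),\qquad E\Big[\sum_{i=n+1}^{2n}(G_i-EG_i)\Big]^4\le Kn^2.$$

One may think of $G_n$ as the IPA derivative for the $n$th customer. Let $B_L$ be the average of $G_{L+1},\dots,G_{2L}$. A copy of $B_L$ costs $2L$, has bias at most $r(L)$, and has fourth central moment at most $K/L^2$.

We need the antithetic form of randomized telescoping, due to Blanchet and Glynn (Ref. 15).

**Lemma 3.1.**

(i) Let $\Gamma_l$ be a statistic of $2^ln_0$ i.i.d. observations. Let $\Delta_l$ be $\Gamma_l$ minus the average of $\Gamma_{l-1}$ over the two halves of the sample. Suppose that $E\Gamma_0^2\le C$ and $E\Delta_l^2\le C2^{-l(1+2\eta)}$, with $\eta>0$. Then $\lim E\Gamma_l$ has an unbiased estimator with second moment $O(1)$ and expected sample size $O(n_0)$.

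(ii) Let $\psi$ and $\psi''$ be bounded. From i.i.d. observations with mean $\mu$ and fourth central moment at most a known $\sigma^4>0$, one can estimate $\psi(\mu)$ without bias, with second moment $O(1)$ and expected sample size $O(1+\sigma^2)$.

**Proof.** (i) Return $\Gamma_0+\Delta_I/p_I$, where $p_l=P(I=l)$ is proportional to $2^{-l(1+\eta)}$ for $l\geq1$. The means telescope, and both $\sum E\Delta_l^2/p_l$ and $\sum2^lp_l$ are finite.

(ii) Take $n_0=\lceil\sigma^2\rceil$, and let $\Gamma_l$ be $\psi$ of the sample mean. By Taylor's formula, $|\Delta_l|$ is at most a constant times the squared difference of the two half-sample means. So $E\Delta_l^2\le C4^{-l}$, and (i) applies. □

Suppose that $r(n)=O(n^{-\beta})$ for some $\beta>1/2$. Fix $\delta\in(0,2\beta-1)$, and take $x_0\in(0,1/6]$ so small that $r(\lceil x^{-2}\rceil)\le x^{1+\delta}/6$ for $x\le x_0$. Define

$$L_k=\lceil x_k^{-2}\rceil,\qquad x_{k+1}=r(L_k).\tag{5}$$

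Thus $B_{L_k}$ has noise $O(x_k)$ and bias at most $x_{k+1}$. The next theorem says that each range $[x_{k+1},x_k]$ must be paid for once.

**Theorem 3.1.**

(i) If $r(n)=O(n^{-\beta})$ for some $\beta>1/2$, then $\lambda$ is attainable on $\mathcal S(r,K)$ if and only if

$$\sum_k\lambda(x_k)<\infty.\tag{6}$$

(ii) If $r(n)=n^{-\beta}$ with $0<\beta\le1/2$, then $\lambda$ is attainable if and only if

$$\int_0^1\lambda(x)^2x^{1-1/\beta}\,dx<\infty.\tag{7}$$

**Proof.** *Sufficiency in (i).* Let $H$ be an odd $C^2$ function with $H(y)=y$ on $[0,1]$. On $[0,\infty)$, let it be concave, nondecreasing, eventually constant, and at most 2. Put $H_a(y)=aH(y/a)$, which is nondecreasing in $a$ for $y\ge0$. With $\mu_k=EB_{L_k}$, define

$$h_k=H_{7x_k}(\mu_k)-H_{x_{k+1}}(\mu_k).$$

If $|\mu_k|\le x_{k+1}$, then $h_k=0$. Otherwise $\gamma$ is nonzero and has the sign of $\mu_k$. Hence each $h_k$ is zero or has the sign of $\gamma$. Moreover, if $|\gamma|\ge6x_{k+1}$, then

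$$|h_k|\ge\min(|\mu_k|,7x_k)-2x_{k+1}\ge\min(|\gamma|/2,\,5x_k).$$

Put $w_0=\lambda(1)/x_0$, and $w_k=2\lambda(x_{k-1})\ge2\lambda(6x_k)$ for $k\ge1$. The term with the smallest $k$ such that $6x_{k+1}\le|\gamma|$ shows that

$$\Big|\sum_kw_kh_k\Big|\ge|\gamma|\lambda(|\gamma|).$$

By (6), $\sum w_k<\infty$. After rescaling $\lambda$, we may assume $w_k\le1/2$.

For $a\in\{7x_k,x_{k+1}\}$, apply Lemma 3.1(ii) to copies of $B_{L_k}/a$. This gives an unbiased estimator $U$ of $H_a(\mu_k)$ with $EU^2\le Ca^2$ and expected cost at most $C(L_k+a^{-2})\le Ca^{-2}$. Compute it with probability $w_ka^2$ and record $U/a^2$; otherwise record zero. The record has mean $w_kH_a(\mu_k)$, and its second moment and expected cost are both at most $Cw_k$.

Do this independently for all $k$ and both values of $a$. Only finitely many estimators are computed. The signed sum of the records is a bounded conversion with mean $\sum w_kh_k$.

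*Necessity in (i).* Under $P_0$, let the $G_i$ be independent fair signs. Under $Q_{L,x}$, let them be independent signs with mean 0 for $i\le L$ and mean $x$ for $i>L$. The targets are 0 and $x$, and both laws belong to $\mathcal S(r,K)$ if $0<x\le\min(1,r(L))$. We use only the following facts, for such $Q=Q_{L,x}$ and some constant $V$:

$$E_0W=0,\qquad E_QW\ge x\lambda(x),\qquad E_0N,\ E_0W^2,\ E_QW^2\le V.\tag{8}$$

The argument is a localized form of the sequential information inequality (Ref. 16). Define

$$v_k=E_0[W^2;L_k<N\le L_{k+2}],\qquad c_k=\sum_{L_k<t\le L_{k+2}}P_0(N\ge t).$$

Each of $\sum v_k$ and $\sum c_k$ is at most $2V$.

Fix $k$. Call a term *late* if its index within its replication exceeds $L_k$. Let $S_t$ be the sum of the late terms among the first $t$ terms read, and put

$$R=\max\Big(\sqrt N,\ \max_{t\le N}|S_t|\Big).$$

Under $P_0$, $S$ is a martingale, and Doob's inequality gives $E_0R^2\le5V$. Therefore $\sum_{i\ge0}4^iP_0(R\ge2^i)\le7V$.

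The interval $[x_{k+2},x_{k+1}]$ contains at least $\ell_k=\delta\log_2(1/x_{k+1})$ numbers of the form $2^{-i}$. For one of them, say $x$, the event $F=\{R\ge1/x\}$ satisfies

$$P_0(F)\le7Vx^2/\ell_k.$$

Take $Q=Q_{L_k,x}$. Let $\tau$ be the first $t$ at which $t=N$ or $\max(|S_t|,\sqrt t)\ge1/x$. The likelihood ratio $\Lambda_t$ of $Q$ to $P_0$ is the product of $1+xG$ over the late terms read. Since $1/x$ is an integer, $\Lambda_t\le e^{xS_t}\le e$ for $t\le\tau$. The event $F$ is determined at time $\tau$, so $Q(F)\le eP_0(F)$.

A late term can be read only at a time $t>L_k$, and $\tau\le x^{-2}\le L_{k+2}$. Orthogonality of martingale increments therefore gives

$$E_0(\Lambda_\tau-1)^2\le e^2x^2c_k.$$

On $F^c$ we have $\tau=N\le L_{k+2}$, and $\Lambda_\tau=1$ if $N\le L_k$. By Cauchy-Schwarz,

$$\begin{aligned}x\lambda(x)&\le E_Q[W;F]-E_0[W;F]+E_0[W(\Lambda_\tau-1);F^c]\\&\le3\sqrt{VP_0(F)}+ex\sqrt{v_kc_k}.\end{aligned}$$

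It follows that

$$\lambda(x_{k+2})\le8V\ell_k^{-1/2}+e(v_k+c_k)/2.$$

Since $\ell_{k+1}\ge(1+\delta)\ell_k$, the right side is summable. This proves (6).

*Necessity in (ii).* Write $g(x)=x\lambda(x)$. By monotonicity, (7) is equivalent to $\sum_Lg(L^{-\beta})^2<\infty$. For $x=L^{-\beta}$, the laws $P_0$ and $Q_{L,x}$ agree on $\{N\le L\}$. So (8) gives $g(L^{-\beta})^2\le4VP_0(N>L)$, which is summable.

*Sufficiency in (ii).* For $k\ge0$, put

$$y_k=2^{-\beta k},\qquad g_k=2g(\min(1,12y_k)),\qquad w_k=2^kg_k^2.$$

By (7) and Cauchy condensation, $\sum w_k<\infty$. Rescale so that $w_k\le1$.

The variable $B=B_{2^k}/y_k$ has fourth central moment at most $K$, and its mean $\mu$ is within 1 of $\gamma/y_k$. The average of $n$ copies is at distance 1 or more from $\mu$ with probability at most $3K/n^2$. Fix $n_0$ with $\sum_{n\ge n_0}3K/n^2\le1/2$. Let $\psi$ be odd and $C^2$. On $[0,\infty)$, let it take values in $[0,1]$, vanish outside $[4,14]$, and equal 1 on $[5,13]$.

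Activate level $k$ with probability $g_k^2$. At an active level, draw copies of $B$ one at a time. Abandon the level at the first $n\in[n_0,n_0+\lceil1/w_k\rceil]$ for which the absolute value of the running average lies outside $[3,15]$. If this never happens, the level *passes*. In that case, use fresh copies and Lemma 3.1(ii) to compute an unbiased estimator $U$ of $\psi(\mu)$, and record $U/g_k$. All other records are zero.

Let $\pi_k$ be the probability that an active level passes. The record has mean $g_k\pi_k\psi(\mu)$, which is zero or has the sign of $\gamma$. If $\gamma\ne0$, some $k$ has $|\gamma|/y_k\in[6,12]$. For that $k$, $\pi_k\ge1/2$, and the mean is at least $g(|\gamma|)$ in absolute value.

If $|\gamma|/y_k\notin[1,17]$, then $|\mu|$ is at distance at least 1 from $[3,15]$. An active level then makes a bounded expected number of draws, and $\pi_k\le3Kw_k^2$. Its record has mean zero, and second moment and expected cost at most $Cw_k$. There are boundedly many remaining levels, and each has bounded second moment and expected cost. The sum of independent records is the required conversion. □

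Let $\tau_0=1$ and $\tau_{k+1}=e^{\tau_k}$, so that $\log^*\tau_k=k$.

**Corollary 3.1.** If $r(n)=n^{-\beta}$ with $\beta>1/2$, then (6) is equivalent to

$$\int_0^{1/2}\frac{\lambda(x)}{x\log(1/x)}\,dx<\infty.$$

If $r$ is geometric, or if $r(n)=(2n)^{-n-1}$, then (6) is equivalent to

$$\sum_k\lambda(1/\tau_k)<\infty.\tag{9}$$

**Proof.** In the first case, the increments of $\log\log(1/x_k)$ tend to $\log(2\beta)>0$, and the integral test applies. In the others, $y_k=1/x_k$ eventually satisfies $e^{y_k}\le y_{k+1}\le e^{y_k^3}$, and hence $4y_{k+1}^3\le e^{4y_k^3}$. So $\tau_{k-j}\le y_k\le\tau_{k+j}$ for some fixed $j$ and all large $k$. □

## 4. Conversion for Markov Systems

A constant $\lambda$ fails all of these tests. Fu's estimator escapes them because it observes the state and knows where the system regenerates. We now determine how much continuity in the state can replace that knowledge.

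Fix $d\ge1$ and $\kappa\ge2$. In the class $\mathcal M$, a replication reveals $X_0,(X_1,G_1),(X_2,G_2),\dots$, where $X_0$ is uniform on $[0,1]^d$. Given the past, $(X_i,G_i)$ is drawn from a fixed, unknown kernel that depends only on $x=X_{i-1}$. We require that $X_i$ have a conditional density $p(x,\cdot)$, and that

$$1/\kappa\le p(x,y)\le\kappa,\qquad E[G_i^4\mid X_{i-1}=x]\le1.$$

Let $f(x)=E[G_i\mid X_{i-1}=x]$, let $\pi$ be the stationary density, and let $\gamma=\int\pi f$. For instance, $X_i$ could be the state of a continuous environment at the start of a busy period, and $G_i$ the scaled busy period statistic of Ref. 1.

Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. The subclass $\mathcal M(\omega)$ consists of the chains for which $f$, $p(x,\cdot)$ and $p(\cdot,y)$ all have modulus of continuity $\omega$ in the maximum norm.

Let $P$ be the transition operator on $L^2[0,1]^d$, and let $\Pi_0u=\int u$, viewed as a constant function. The bounds on $p$ give uniform geometric ergodicity. Consequently $I-P+\Pi_0$ has a uniformly bounded inverse, and

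$$\int(I-P+\Pi_0)^{-1}v=\langle\pi,v\rangle.$$

The function $\chi=(I-P+\Pi_0)^{-1}f$ is uniformly bounded and satisfies

$$\chi=f-\gamma+P\chi,\qquad\int\chi=\gamma.\tag{10}$$

The first lemma uses a discretization with Mori-Zwanzig memory terms, as in the numerical method of Ref. 18. What we need from it is a leading error term that does not depend on the mesh.

**Lemma 4.1.** Suppose that $\omega(h)=O(h^s)$ with $0<s\le1$. Put $q=\lceil8d/s\rceil$ and $\eta=s/(8d)$. There is a statistic $\Gamma^{(n)}$ of $n$ independent replications, each of $q$ transitions, such that on $\mathcal M(\omega)$

$$E\Big(\Gamma^{(n)}-\gamma-\frac1n\sum_{i=1}^n\xi_i\Big)^2\le Cn^{-1-2\eta}.$$

Here $\xi_i$ is the value, in replication $i$, of the mean zero variable

$$\xi=\pi(X_0)\,[G_q+\chi(X_q)-\chi(X_{q-1})-\gamma].$$

**Proof.** The statistic will be bounded, so it suffices to treat large $n$. Divide the cube into cells of side $h=1/\lceil n^{1/(8d)}\rceil$. There are $\nu\le Cn^{1/8}$ cells. Let $\Pi$ be the orthogonal projection on the space $\mathcal V$ of functions constant on cells. Put $\Pi^\perp=I-\Pi$ and $\epsilon=h^s\le n^{-\eta}$. Continuity and (10) give

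$$\|P\Pi^\perp\|+\|\Pi^\perp P\|+\|\Pi^\perp\chi\|+\|\Pi^\perp\pi\|\le C\epsilon.$$

*The finite system.* For $1\le j\le q$, define

$$T_j=\Pi P^j\Pi,\quad f_j=\Pi P^{j-1}f,\quad\Phi_j=\Pi(P\Pi^\perp)^{j-1}P\Pi,\quad b_j=\Pi(P\Pi^\perp)^{j-1}f.$$

Inserting $I=\Pi+\Pi^\perp$ after successive factors $P$ yields

$$\Phi_j=T_j-\sum_{i<j}\Phi_iT_{j-i},\qquad b_j=f_j-\sum_{i<j}\Phi_if_{j-i}.\tag{11}$$

Let $\Phi=\sum_{j\le q}\Phi_j$ and $b=\sum_{j\le q}b_j$. We have $\Phi_1=P+O(\epsilon)$, while $\Phi_j$ and $b_j$ are $O(\epsilon)$ for $j\ge2$. Hence $I-\Phi+\Pi_0$ has a uniformly bounded inverse, which preserves $\mathcal V$. Put

$$u=(I-\Phi+\Pi_0)^{-1}b,\qquad\Psi=\int u.$$

Write (10) as $\chi=f-\gamma+P\Pi\chi+P\Pi^\perp\chi$. Iterate this $q$ times in the last term, and apply $\Pi$. Since $\Pi^\perp1=0$, the result is

$$(I-\Phi+\Pi_0)\Pi\chi=b+\Pi(P\Pi^\perp)^q\chi.$$

Thus $u=\Pi\chi+O(\epsilon^q)$ and $\Psi=\gamma+O(1/n)$.

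*The statistic.* One replication gives unbiased estimators of $T_j$ and $f_j$, defined for $a,v\in\mathcal V$ by

$$\langle a,\hat T_jv\rangle=a(X_0)v(X_j),\qquad\langle a,\hat f_j\rangle=a(X_0)G_j.\tag{12}$$

Their Hilbert-Schmidt norms are $\nu$ and $\sqrt\nu\,|G_j|$. The joint error $\mathcal E$ of their averages over $n$ replications therefore satisfies $E\|\mathcal E\|^4\le C\nu^4/n^2\le Cn^{-3/2}$.

By (11), $\Psi$ is a known function of $(T_j,f_j)_{j\le q}$. Its first two derivatives are uniformly bounded on a ball of fixed radius about the true value. Let $\Gamma^{(n)}$ be this function of the averages, truncated to $[-2,2]$, and zero if the inverse does not exist. Then

$$|\Gamma^{(n)}-\Psi-D\Psi[\mathcal E]|\le C\|\mathcal E\|^2.$$

This follows from Taylor's formula for small $\mathcal E$, and from boundedness otherwise. The right side has second moment $O(n^{-3/2})$.

*The linear term.* Use the series $T(z)=\sum_{j\geq1}T_jz^j$, and likewise $f(z)$, $\Phi(z)$ and $b(z)$, modulo $z^{q+1}$. By (11), $I-\Phi(z)=(I+T(z))^{-1}$, and

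$$e(z):=\Phi(z)u+b(z)=(I+T(z))^{-1}(T(z)u+f(z)).$$

Differentiating in a direction $(\dot T,\dot f)$, with $u$ held fixed, gives

$$\dot e(z)=(I-\Phi(z))\,[\dot T(z)u+\dot f(z)-\dot T(z)e(z)].$$

Let $w\in\mathcal V$ represent the functional $v\mapsto\int(I-\Phi+\Pi_0)^{-1}v$ on $\mathcal V$. The derivative of $\Psi$ is the sum of the coefficients of $\langle w,\dot e(z)\rangle$. Since $w=\pi+O(\epsilon)$, we have, coefficient by coefficient,

$$(I-\Phi(z))^*w=(1-z)\pi+O(\epsilon),\quad u=\chi+O(\epsilon),\quad e(z)=z(\chi+\gamma)+O(\epsilon).$$

For arbitrary $a,v\in L^2$, the right sides of (12) have second moments at most $\kappa\|a\|^2\|v\|^2$ and $\|a\|^2$. Up to an error of root mean square $O(\epsilon)$, the linear map $D\Psi$ applied to (12) is therefore the sum of the coefficients of degree at most $q$ in

$$(1-z)\,\pi(X_0)\sum_{j=1}^qz^j\big[\chi(X_j)+G_j-z(\chi(X_j)+\gamma)\big].$$

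This sum telescopes to $\xi$. Centering and averaging shows that $D\Psi[\mathcal E]-n^{-1}\sum\xi_i$ has second moment $O(\epsilon^2/n)$. □

For the lower bounds, we hide the delayed shift of Section 3 inside a rapidly mixing chain. Hiding a functional behind random signs on a fine partition is a standard method in semiparametric theory (see, e.g., Ref. 17). Here the signs are relayed through $L$ transitions.

Fix $L$, and divide the cube into cells of small dyadic side $h$. Group them into $\nu=2^{-L}h^{-d}$ blocks, and index the cells of each block by $u\in\{-1,1\}^L$. A point then has coordinates $(c,u,z)$, where $c$ is its block and $z\in[0,1]^d$ is its relative position in its cell.

Take $\zeta:[0,1]^d\to[0,1]$, signs $\sigma_j(c)$, and $0<\epsilon\le1/(2L)$. Put $\psi_0=1$ and $\psi_j=\sigma_j(c)u_j\zeta(z)$, and define

$$p(x,y)=\prod_{j=1}^L[1+\epsilon\psi_{j-1}(x)\psi_j(y)],\qquad f=\epsilon\psi_L.\tag{13}$$

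Let $G_i=\pm1$ be independent of $X_i$ given $X_{i-1}$. Then $1/2\le p\le2$, so the chain belongs to $\mathcal M$. With $\alpha=\int\zeta^2$, we have $P\psi_j=\epsilon\alpha\psi_{j-1}$. Hence

$$\gamma=\alpha^Lx,\qquad\text{where }x=\epsilon^{L+1}.$$

Under $P_0$, let the states be independent and uniform, and the $G_i$ independent fair signs. Under $Q$, let the states have the same law. Given the states, let the $G_i$ be independent signs with mean 0 for $i\le L$, and mean $x\prod_{l=1}^L\zeta(z_{i-l})^2$ for $i>L$.

**Lemma 4.2.** Let a procedure have $EN\le V$ under $P_0$ and under (13) for every choice of signs. Let $F$ be the event that $N\le\nu^{1/3}$ and all states read lie in distinct blocks. Then $F^c$ has probability at most $(V+1)\nu^{-1/3}$ under each of these laws. On $F$, the average of the laws (13) over independent fair signs $\sigma_j(c)$ coincides with $Q$.

**Proof.** The blocks of the states read are independent and uniform. The first claim follows from Markov's inequality and a union bound.

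The likelihood ratio of (13) to $P_0$ is the product, over all observed transitions, of the factors

$$1+\epsilon\psi_{j-1}(X_{i-1})\psi_j(X_i)\quad(1\le j\le L),\qquad1+\epsilon\psi_L(X_{i-1})G_i.$$

Fix a record of observations in $F$. The variables $\psi_j(X_i)$ with $j\ge1$ then carry independent fair signs. The factors link them into disjoint paths, along each of which the replication and $i-j$ are constant.

Expand the product along one path. A nonconstant term has mean zero unless every random sign in it occurs twice. This happens only for the whole of a path that runs from $\psi_0$ to some $G_i$, which requires $i>L$. The averaged likelihood ratio is thus the product of $1+xG_i\prod_{l=1}^L\zeta(z_{i-l})^2$ over the observed terms with $i>L$. This is the likelihood ratio of $Q$. □

**Theorem 4.1.**

(i) $\lambda$ is attainable on $\mathcal M$ if and only if (9) holds.

(ii) A positive constant $\lambda$ is attainable on $\mathcal M(\omega)$ if and only if $\omega(h)=O(h^s)$ as $h\downarrow0$ for some $s\in(0,1]$. In that case there is a bounded conversion with $EW=\gamma$, all of whose replications have exactly $\lceil8d/s\rceil$ transitions.

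**Proof.** (i) The bias of $G_n$ decays geometrically. By (10), $G_i-\gamma+\chi(X_i)-\chi(X_{i-1})$ is a martingale difference with bounded fourth moment. Burkholder's inequality then places the outputs in some $\mathcal S(r,K)$ with geometric $r$. So (9) is sufficient.

For necessity, take a conversion attaining $\lambda$, with $EW^2,EN\le V$. Put $\zeta=1$, and fix $L$ and $0<x\le(2L)^{-L-1}$. Then $Q$ is $Q_{L,x}$, with the states serving only as randomization.

Let $h\to0$. Lemma 4.2 gives $Q(F)\to1$ and

$$E_Q[W^2;F]\le V,\qquad E_Q[W;F]\ge x\lambda(x)-O(\nu^{-1/6}).$$

Thus the procedure stops under $Q$, and (8) follows from Fatou's lemma and uniform integrability. The necessity proof of Theorem 3.1(i) now applies with $r(L)=(2L)^{-L-1}$. Corollary 3.1 gives (9).

(ii) For sufficiency, apply Lemma 3.1(i) to $\Gamma_l=\Gamma^{(2^l)}$. The averages of the $\xi_i$ cancel exactly in $\Delta_l$, so Lemma 4.1 gives the required bound. It also gives $E\Gamma_l\to\gamma$.

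For necessity, suppose that $\omega$ is not $O(h^s)$ for any $s>0$, and that $\lambda=1$ is attained with $EW^2,EN\le V$. Fix $L$. Choose a Lipschitz $\zeta$ that vanishes on the boundary of the cube and has $\alpha^L\ge1/2$. Put $s=d/(7(L+1))$. There are arbitrarily small dyadic $h$ with $\omega(h)\ge h^s$. For these, take $\epsilon=c_Lh^s$.

Over a distance $t$, the functions in (13) vary by at most $C_L\epsilon\min(1,t/h)$. By concavity, this is at most $\omega(t)$ if $c_L$ is small enough. So the chains belong to $\mathcal M(\omega)$. Since $x=\epsilon^{L+1}$ has order $\nu^{-1/7}$, Lemma 4.2 gives

$$E_Q[W;F]-E_0[W;F]\ge x/2-O(\nu^{-1/6})=x/2-o(x).\tag{14}$$

Consider the observations up to time $\min(N,\lfloor\nu^{1/3}\rfloor)$. Only terms with index above $L$ contribute to the Kullback-Leibler divergence $D(P_0\|Q)$. For small $h$, each contributes at most $-\frac12\log(1-x^2)\le x^2$. Hence

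$$D(P_0\|Q)\le x^2\sum_{t>L}P_0(N\ge t).$$

The divergence dominates $\int(\sqrt{dQ}-\sqrt{dP_0})^2$, and $W1_F$ has second moment at most $V$ under both laws. By Cauchy-Schwarz, the left side of (14) is at most $2\sqrt{V\,D(P_0\|Q)}$. Letting $h\to0$, we obtain

$$\sum_{t>L}P_0(N\ge t)\ge\frac1{16V}.$$

This holds for every $L$, while $P_0$ does not depend on $L$. It contradicts $E_0N<\infty$. □

## 5. Optimization

Let the simulation depend measurably on $\theta$, with target $J'(\theta)$ or $\nabla J(\theta)$. At step $n$, apply a conversion at $\theta_n$ with fresh replications, and call the output $W_n$.

We use the following form of the Robbins-Siegmund lemma (Ref. 19). Suppose that nonnegative adapted sequences satisfy $E[u_{n+1}\mid\mathcal F_n]\le u_n-v_n+c_n$, where the constants $c_n\ge0$ are summable. Then, w.p.1, $u_n$ converges and $\sum v_n<\infty$.

**Theorem 5.1.** Let $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Suppose that (2) holds for every coordinate and every $\theta$, with one possibly unknown $K$. Use procedure (1).

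(i) Let $J'$ be continuous on $[a,b]$, negative to the left of $\theta_*\in[a,b]$, and positive to its right. Then the recursion projected on $[a,b]$ satisfies $\theta_n\to\theta_*$ w.p.1.

(ii) Let $J$ be bounded below on a Euclidean space, with Lipschitz gradient. Then the unprojected recursion satisfies $\nabla J(\theta_n)\to0$ w.p.1.

**Proof.** Let $g(\theta)$ be the mean of the output at $\theta$.

(i) Apply the lemma to $(\theta_n-\theta_*)^2$. This sequence converges, and $\sum a_n(\theta_n-\theta_*)g(\theta_n)<\infty$. By Theorem 2.1(ii), a positive limit would make the series diverge.

(ii) Apply the lemma to $J(\theta_n)-\inf J$. It gives $\sum a_n\langle\nabla J(\theta_n),g(\theta_n)\rangle<\infty$. By Theorem 2.1(ii), for every $\epsilon>0$,

$$\sum a_n1\{|\nabla J(\theta_n)|\ge\epsilon\}<\infty.$$

In particular, $|\nabla J(\theta_n)|<\epsilon$ infinitely often. Also, $g$ is bounded and $\sum a_n(W_n-g(\theta_n))$ converges. So the displacement of $\theta$ over a stretch of steps with $|\nabla J|\ge\epsilon$ tends to zero as the starting index grows. Since $\nabla J$ is Lipschitz, $\limsup|\nabla J(\theta_n)|\le\epsilon$. □

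A lower bound on the multiplier gives a rate.

**Theorem 5.2.** In the scalar projected case, use a bounded conversion attaining $\lambda$ on a class that contains the simulations for all $\theta\in[a,b]$. Suppose that $J'(\theta)(\theta-\theta_*)\ge c(\theta-\theta_*)^2$, with $c>0$. For large $n$, let $\delta_n\in(0,1]$ satisfy $\delta_n\lambda(\delta_n)\ge n^{-1/2}$, with $n\delta_n^2$ nondecreasing, and take $a_n=1/(cn\lambda(\delta_n))$. Then

$$E(\theta_{n+1}-\theta_*)^2=O(\delta_n^2),$$

at expected total cost $O(n)$.

**Proof.** Considering the cases $|J'(\theta)|\ge\delta_n$ and $|J'(\theta)|<\delta_n$ separately gives

$$(\theta-\theta_*)g(\theta)\ge c\lambda(\delta_n)[(\theta-\theta_*)^2-\delta_n^2/c^2].$$

Hence $e_n=E(\theta_n-\theta_*)^2$ satisfies $e_{n+1}\le(1-2/n)e_n+C\delta_n^2/n$. Multiply by $n(n-1)$ and sum. □

For geometric transients, the root mean square error is thus $O(n^{-1/2}(\log^*n)^p)$ for any chosen $p>1$. For the Hölder chains of Section 4, it is $O(n^{-1/2})$.

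## 6. G/G/1 Optimization Problem

We return to the objective of Ref. 1, $J(\theta)=\bar T(\theta)+\mathcal C(\theta)$ on $[a,b]$. Here $\bar T$ is the mean steady-state system time under first-come first-served service, and $\mathcal C$ is a known differentiable cost.

The interarrival time and the service time $X_i(\theta)$ of customer $i$ are now functions of the $i$th term of a two-sided stationary sequence. Busy periods need not be independent. Let $D_i$ be the sum of $dX_j/d\theta$ over the customers $j\le i$ in the busy period of customer $i$. For a queue started empty, the IPA estimator is

$$Z_n=\mathcal C'(\theta)+\frac1n\sum_{i=1}^nD_i.$$

**Corollary 6.1.** Suppose that, for some $\delta\in(0,1)$ and $B<\infty$:

(i) the input is strongly mixing, with coefficients $O(n^{-\delta})$;

(ii) $0\le dX_i/d\theta\le B$;

(iii) the queue is stable at $\theta=b$, and in its stationary version the position $R_i$ of customer $i$ within its busy period has $ER_i^{1+\delta}<\infty$;

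(iv) $Z_n$ is strongly consistent for $J'(\theta)$, and $J'$ and $a_n$ are as in Theorem 5.1(i).

Then the projected recursion with procedure (1) converges to $\theta_*$ w.p.1, and each iteration simulates at most 19 customers on average.

**Proof.** Let $D_i^\ell$ be the value of $D_i$ for a queue started empty at customer $i-\ell+1$. A customer who finds the stationary queue at $b$ empty also finds empty any queue with $\theta\le b$ that was started empty. Thus $D_i$ and $D_i^\ell$ lie in $[0,BR_i]$, and they agree if $R_i\le\ell\le i$.

The sequence $D_i^\ell$ is stationary and bounded by $B\ell$, and each term depends on $\ell$ consecutive inputs. The covariance inequality for bounded strongly mixing variables gives, uniformly in $\theta$,

$$E|Z_n-\mathcal C'(\theta)-ED_0^\ell|\le C\big[\ell/n+\ell^{-\delta}+\ell(\ell/n+n^{-\delta})^{1/2}\big].$$

Letting $n\to\infty$ and using Fatou's lemma shows that $|J'(\theta)-\mathcal C'(\theta)-ED_0^\ell|\le C\ell^{-\delta}$. With $\ell=\lceil n^{\delta/4}\rceil$, it follows that $E|Z_n-J'(\theta)|$ decays polynomially, uniformly in $\theta$. Markov's inequality gives (2), and Theorem 5.1(i) applies. □

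For the GI/G/1 queue, condition (iii) asks for a moment of order $2+\delta$ of the number served in a busy period, where Ref. 1 uses the fourth moment.

## 7. Conclusions

Consistency alone is enough to convert a derivative estimator into an unbiased estimator of a function with the same sign and zeros. What regeneration adds is a multiplier that stays away from zero at the optimum. With only transient and moment bounds, bounded variance and cost force the guaranteed multiplier to vanish there, and Theorem 3.1 says exactly how fast. For the chains of Section 4, a Hölder modulus is exactly what removes this loss.

Procedure (1) establishes existence, but its very flat mean makes it unsuitable for practice as it stands. The procedures of Sections 3 and 4 have much larger multipliers, but need the bounds that define their classes. All of them use independent replications. We have not determined the attainable multipliers for a system that cannot be restarted.

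## References

1. FU, M.C., *Convergence of a Stochastic Approximation Algorithm for the GI/G/1 Queue Using Infinitesimal Perturbation Analysis,* Journal of Optimization Theory and Applications, Vol. 65, pp. 149-160, 1990.
2. GLYNN, P.W., *Stochastic Approximation for Monte Carlo Optimization,* Proceedings of the Winter Simulation Conference, pp. 356-364, 1986.
3. SUBRAMANIAN, J. and MAHAJAN, A., *Renewal Monte Carlo: Renewal Theory Based Reinforcement Learning,* arXiv:1804.01116, 2018.
4. CHONG, E.K.P. and RAMADGE, P.J., *Optimization of Queues Using an Infinitesimal Perturbation Analysis-Based Stochastic Algorithm with General Update Times,* SIAM Journal on Control and Optimization, Vol. 31, pp. 698-732, 1993.
5. L'ECUYER, P. and GLYNN, P.W., *Stochastic Optimization by Simulation: Convergence Proofs for the GI/G/1 Queue in Steady-State,* Management Science, Vol. 40, pp. 1562-1578, 1994.
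6. CHE, E., DONG, J., and TONG, X.T., *Stochastic Gradient Descent with Adaptive Data,* arXiv:2410.01195, 2024.
7. McLEISH, D., *A General Method for Debiasing a Monte Carlo Estimator,* Monte Carlo Methods and Applications, Vol. 17, pp. 301-315, 2011.
8. RHEE, C.H. and GLYNN, P.W., *Unbiased Estimation with Square Root Convergence for SDE Models,* Operations Research, Vol. 63, pp. 1026-1043, 2015.
9. GLYNN, P.W. and RHEE, C.H., *Exact Estimation for Markov Chain Equilibrium Expectations,* Journal of Applied Probability, Vol. 51A, pp. 377-389, 2014.
10. JACOB, P.E., O'LEARY, J., and ATCHADÉ, Y.F., *Unbiased Markov Chain Monte Carlo Methods with Couplings,* Journal of the Royal Statistical Society, Series B, Vol. 82, pp. 543-600, 2020.
11. KAHALÉ, N., *Unbiased Time-Average Estimators for Markov Chains,* arXiv:2209.09581, 2022.
12. WANG, J. and RHEE, C.H., *Unbiased Derivative Estimation for Stationary Mean of Parameterized Markov Chains,* arXiv:2606.11487, 2026.
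13. ASMUSSEN, S., GLYNN, P.W., and THORISSON, H., *Stationarity Detection in the Initial Transient Problem,* ACM Transactions on Modeling and Computer Simulation, Vol. 2, pp. 130-157, 1992.
14. PUTNAM, H., *Trial and Error Predicates and the Solution to a Problem of Mostowski,* Journal of Symbolic Logic, Vol. 30, pp. 49-57, 1965.
15. BLANCHET, J.H. and GLYNN, P.W., *Unbiased Monte Carlo for Optimization and Functions of Expectations via Multi-Level Randomization,* Proceedings of the Winter Simulation Conference, pp. 3656-3667, 2015.
16. WOLFOWITZ, J., *The Efficiency of Sequential Estimates and Wald's Equation for Sequential Processes,* Annals of Mathematical Statistics, Vol. 18, pp. 215-230, 1947.
17. RITOV, Y. and BICKEL, P.J., *Achieving Information Bounds in Non and Semiparametric Models,* Annals of Statistics, Vol. 18, pp. 925-938, 1990.
18. LORPAIBOON, C., GUO, S.C., STRAHAN, J., WEARE, J., and DINNER, A.R., *Accurate Estimates of Dynamical Statistics Using Memory,* arXiv:2311.07881, 2023.
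19. ROBBINS, H. and SIEGMUND, D., *A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications,* Optimizing Methods in Statistics, Academic Press, New York, pp. 233-257, 1971.
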